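# Exploring on a Violation Budget: The Exact Sample Complexity of Bandits under Unknown Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of an $r$-optimal feasible policy in a bandit whose rewards and constraints are both unknown. The learner may err with probability $\delta$, and its cumulative constraint violation during exploration may exceed $b\log(1/\delta)$ with probability at most $\delta^\kappa$. First, we prove a lower bound $T_{\kappa,b}\log(1/\delta)$ on the sample complexity, where $T_{\kappa,b}$ is the value of a minimum-time control problem. Second, we design an algorithm, PLACE, that attains this constant on every instance. This determines the whole trade-off from unrestricted to always-feasible exploration. The result covers multivariate exponential families, non-parametric bounded distributions, structured means and nonlinear constraints. Third, we bound the remainder at every confidence level. It grows as $\tilde O(\log^{2/3}(1/\delta))$, and no uniform bound has a smaller exponent. Finally, we give a sharp, dimension-free bound on the price of staying feasible.

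## 1 Introduction

In fixed-confidence pure exploration, a learner samples $K$ arms until it can answer a question about them with error probability at most $\delta$. For best-arm identification, the optimal expected number of samples is asymptotically a *characteristic time* multiplied by $\log(1/\delta)$. It is attained by tracking one optimal allocation over the arms (Garivier and Kaufmann, 2016).

**Pure Exploration under Constraints.** When arms also carry costs, such as the toxicity of a dose, the target is a policy $\pi\in\Delta_K$ that satisfies $A\pi\le0$ and is within $r$ of the best feasible reward. Carlsson et al. (2024) treat known $A$ in two scenarios. *End-of-time* constraints bind only the recommendation, while *anytime* constraints also bind every sampling distribution.

Das and Basu (2024) let $A$ be unknown. Their main result (Theorem 7) states that their algorithm LAGEX satisfies
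$$\lim_{\delta\to0}\mathbb E[\tau]/\log(1/\delta)\le T_{\mathcal F,r}(\mu),$$
where $T_{\mathcal F,r}(\mu)$ is the characteristic time for *known* constraints. They also bound the violation accumulated in $t$ rounds by $\tilde O(t\sqrt d)$, where $d$ is the number of constraints.

Recently, Das, Azize and Basu (2026) derived the end-of-time lower bound $T^\star$ that accounts for the cost observations. For unstructured Gaussian arms, their algorithm PRUNE matches it up to the mesh of a grid of answers. They leave open the removal of the grid, the analysis of linear bandits, and nonlinear constraints. They place no restriction on exploration. Appendix A discusses other work.

Their lower bound already indicates that the known-constraint time is the wrong benchmark. The following example shows that no $\delta$-correct algorithm attains it in general.

*Example.* Take two arms with independent unit Gaussian noise, rewards $\mu=(0,1)$, and one constraint $A=(-\sin\varphi,\cos\varphi)$. Let $r<1/6$. The correct policies have $\pi_2\in[f(\varphi)-r,f(\varphi)]$, where $f=\sin/(\sin+\cos)$ and $f'\ge1/2$.

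Let $\varphi_0=\arctan1$ be the true angle. If $A$ is known, every reward vector $\lambda$ that makes the optimal policy wrong has $\lambda_1>\lambda_2$. Uniform sampling then gives $T_{\mathcal F,r}(\mu)\le8$. If $A$ is unknown, the angles $\varphi_0$ and $\varphi_0+3r$ have no correct policy in common, and a pull has divergence at most $9r^2/2$ between them. By Theorem 1 below, every $\delta$-correct algorithm has leading constant at least $2/(9r^2)>8$.

We therefore ask two questions.

> 1. *What is the exact sample complexity under unknown constraints, for each amount of violation allowed during exploration?*
> 2. *Can one algorithm attain it on every instance, and how quickly is the limit approached?*

**Our Contributions** answer both.

1. *A dynamic lower bound.* Each alternative instance limits the sampling until the data refute it, so the order of the samples matters. This leads to a control problem with value $T_{\kappa,b}$ (Theorem 1). For linear constraints, we bound its distance to a static characteristic time, with no dependence on $K$ or $d$ (Theorem 2).

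2. *An exactly optimal algorithm.* PLACE attains $T_{\kappa,b}$ (Theorem 4). To our knowledge, no exact constant was available in this model for any finite budget. With unrestricted exploration, PLACE attains $T^\star$ without a grid, and does so for linear bandits, nonlinear constraints and non-parametric arms. This settles the statistical side of the three questions of Das, Azize and Basu (2026).

3. *A tight remainder.* We give a bound valid for every $\delta$ (Theorem 3) and show that its exponent $2/3$ is optimal in the worst case (Theorem 5).

These results concern sample complexity. PLACE solves a semi-infinite optimisation problem, and we do not claim polynomial running time.

## 2 Exploration under a Violation Budget

**Problem Formulation.** A pull of arm $a\in[K]$ returns an independent vector $X\in\mathbb R^p$ with law $\nu_a$ and mean $\theta_a$. Its first $d+1$ coordinates are the reward and the $d$ costs, which may be dependent.

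The learner knows a family of laws $\mathcal P$, a compact set $M\subset\mathbb R^p$, and an *arbitrary* set $\mathcal D\subseteq M^K$. An *instance* is any $\nu\in\mathcal P^K$ whose mean $\theta=(\theta_a)_a$ lies in $\mathcal D$. For $\lambda\in\mathcal D$, we write $\mu(\lambda)\in\mathbb R^K$ for its rewards and $A(\lambda)\in\mathbb R^{d\times K}$ for its costs.

A *task* consists of a compact metric space $\mathcal X$ of answers and, for each $\lambda\in\mathcal D$,

- a closed set $\Pi(\lambda)\subseteq\mathcal X$ of correct answers;
- a continuous convex violation function $v_\lambda:\Delta_K\to[0,\infty)$.

No continuity in $\lambda$ is assumed. In the **linear task** of Das and Basu (2024), $\mathcal X=\Delta_K$ and
$$\Pi(\lambda)=\Big\{\pi: A(\lambda)\pi\le0,\ \ \mu(\lambda)^\top\pi+r\ge\max_{\pi'\in\Delta_K:\,A(\lambda)\pi'\le0}\mu(\lambda)^\top\pi'\Big\},\qquad v_\lambda(\omega)=\max_i\,[A_i(\lambda)\omega]_+ .$$

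In round $t$, the learner chooses an allocation $\omega_t\in\Delta_K$ as a function of the past and an independent seed. It then draws $a_t\sim\omega_t$ and observes $X_t\sim\nu_{a_t}$. At a stopping time $\tau$ it recommends $\hat\pi$. Its cumulative violation is $\mathcal V=\sum_{t\le\tau}v_\theta(\omega_t)$.

**Definition 1 (Validity).** Let $\delta,\alpha\in(0,1)$ and $\beta\ge0$. An algorithm is *$(\delta,\alpha,\beta)$-valid* if, on every instance,
$$\mathbb P_\nu(\tau<\infty,\ \hat\pi\notin\Pi(\theta))\le\delta\qquad\text{and}\qquad\mathbb P_\nu(\mathcal V>\beta)\le\alpha .$$
The first condition alone is called *$\delta$-correctness*.

**Goal.** We minimise $\mathbb E_\nu[\tau]$ over valid algorithms. Write $L=\log(1/\delta)$ and $L'=\log(1/\alpha)$. For $\kappa,b\in[0,\infty)$, the *$(\kappa,b)$-regime* is the limit
$$\delta\to0,\qquad \alpha\to0,\qquad L'/L\to\kappa,\qquad \beta/L\to b .$$

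### 2.1 Prior Bandit Problems as Special Cases

**a. End-of-time constraints.** Set $v\equiv0$, so that validity reduces to $\delta$-correctness. To allow infeasible instances, add an isolated answer "infeasible" to $\mathcal X$.

**b. Anytime constraints.** Set $\beta=0$. With probability $1-\alpha$, every allocation is then feasible. The choice $\alpha=\delta$ gives $(\kappa,b)=(1,0)$.

**c. Linear bandits.** For features $\phi_a$, let $\mathcal D$ consist of the tuples $(\Theta\phi_a)_a$ that lie in $M^K$.

**d. Nonlinear constraints.** Replace the objective and the constraints by functions of $(\pi,\lambda)$ that are continuous in $\pi$. The sets $\Pi(\lambda)$ remain closed. Constraints that are convex in $\pi$ may also enter $v_\lambda$.

## 3 A Dynamic Lower Bound

We work under two assumptions.

**Assumption 1 (Distributions).** One of the following holds.

- **(E)** $\mathcal P$ is a minimal natural exponential family on $\mathbb R^p$ with an open natural parameter set, and $M$ is contained in its set of means.
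- **(B)** $\mathcal P$ is the set of all laws on $[-1,1]^p$, and $M\subset(-1,1)^p$.

Case (E) includes correlated Gaussians. It also covers unknown covariance, by appending the products of the coordinates to $X$.

**Assumption 2 (Baseline).** The learner knows an allocation $\omega^\circ$ with $w_\circ=\min_a\omega^\circ_a>0$ and $v_\lambda(\omega^\circ)=0$ for all $\lambda\in\mathcal D$.

This assumption is vacuous when $v\equiv0$. In the linear task it follows from a **known margin**, meaning a known policy $\pi^\circ$ and $\gamma>0$ with $A(\lambda)\pi^\circ\le-\gamma\mathbf 1$ for all $\lambda\in\mathcal D$. Indeed, if $B>0$ bounds the mean costs, we may take $\omega^\circ=(B\pi^\circ+\gamma\mathbf 1/K)/(B+\gamma)$.

### 3.1 Information Acquisition along a Schedule

Fix an instance $\nu$ with mean $\theta$. The information that one pull gives against a mean $m\in M$ is
$$k_a(m)=\inf\{\mathrm{KL}(\nu_a,\nu'):\nu'\in\mathcal P\text{ has mean }m\}.$$
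We write $k(\lambda)=(k_a(\lambda_a))_{a\in[K]}$.

A *schedule* of length $S$ is a Lipschitz path $n:[0,S]\to\mathbb R_+^K$ with $n(0)=0$ and $\dot n\in\Delta_K$ almost everywhere. It models the pull counts. Its violation under $\lambda$ is
$$V_\lambda(n,s)=\int_0^s v_\lambda(\dot n(u))\,du .$$

**Definition 2 (Characteristic time).** Let $x>0$ and $y,\beta\ge0$. A schedule $n$ of length $S$ and an answer $\pi$ are *$(x,y,\beta)$-admissible* if, for all $\lambda\in\mathcal D$ and $s\le S$:

- **(C1)** $\langle n(S),k(\lambda)\rangle<x$ implies $\pi\in\Pi(\lambda)$;
- **(C2)** $\langle n(s),k(\lambda)\rangle<y$ implies $V_\lambda(n,s)\le\beta$;
- **(C3)** $V_\theta(n,S)\le\beta$.

Let $\mathsf T(x,y,\beta)\in[0,\infty]$ be the infimum of the admissible lengths, and set $T_{\kappa,b}(\nu)=\mathsf T(1,\kappa,b)$.

Condition (C2) gives each alternative its own budget, which must last until that alternative is refuted. Since $k(\theta)=0$, it implies (C3) whenever $y>0$.

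Two cases are static. Let $\mathcal N$ be the set of endpoints $n(S)\in\mathbb R^K_+$ that satisfy (C1) with $x=1$ for some $\pi$. If $v\equiv0$, then $T_{\kappa,b}$ equals
$$T^\star=\inf_{n\in\mathcal N}\|n\|_1=\Big(\sup_{\pi\in\mathcal X}\ \sup_{\omega\in\Delta_K}\ \inf_{\lambda:\,\pi\notin\Pi(\lambda)}\langle\omega,k(\lambda)\rangle\Big)^{-1}.\tag{1}$$
This is the constant of Das, Azize and Basu (2026). If $\kappa=0$, Jensen's inequality shows that straight schedules suffice, so
$$T_{0,b}=\inf\{S:\ \exists w\in\Delta_K\text{ with }Sw\in\mathcal N\text{ and }S\,v_\theta(w)\le b\}.\tag{2}$$
In the linear task, $T_{0,0}$ is thus (1) with $\omega$ restricted by $A(\theta)\omega\le0$. Dualising this restriction produces the Lagrangian penalty used by Das and Basu (2024).

> **Lemma 1 (Stability).** The function $\mathsf T$ is positively homogeneous, nondecreasing in $x$ and $y$, and nonincreasing in $\beta$. For every $\eta\ge0$,
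> $$xT^\star\le\mathsf T(x,y,\beta)\le\frac{xT^\star}{w_\circ},\qquad \mathsf T\big((1+\eta)x,(1+\eta)y,\beta\big)\le\Big(1+\frac\eta{w_\circ}\Big)\mathsf T(x,y,\beta).$$
> In the linear task, $T^\star<\infty$ if $r>0$ and some policy is strictly feasible for $\theta$.

### 3.2 The Lower Bound and the Price of Feasibility

> **Theorem 1 (Lower bound).** Consider any family of $(\delta,\alpha,\beta)$-valid algorithms in the $(\kappa,b)$-regime. For every instance $\nu$ and every $0<S<T_{\kappa,b}(\nu)$, we have $\mathbb P_\nu(\tau\le SL)\to0$. In particular,
> $$\liminf\ \mathbb E_\nu[\tau]/L\ge T_{\kappa,b}(\nu).$$
> For $\kappa=0$, it suffices that the algorithms are $\delta$-correct, $\beta/L\to b$, and $\mathbb P_\nu(\mathcal V>\beta)\to0$ on this one instance.

The proof is in Appendix B.

The time $T_{0,b}$ charges the budget only under the true costs. The difference $T_{\kappa,b}-T_{0,b}$ is therefore the price of not knowing these costs while exploring. To bound it, let $\sigma$ satisfy
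$$k_a(\lambda_a)\ge\frac{(A_{ia}(\lambda)-A_{ia}(\theta))^2}{2\sigma^2}\qquad\text{for all }\lambda,i,a.\tag{3}$$
Such a $\sigma$ always exists, by Lemma 2 below. If the costs are $\sigma$-sub-Gaussian throughout the model, that $\sigma$ works.

> **Theorem 2 (Price of feasibility).** Consider the linear task with known margin $\gamma$. Let $T_0=T_{0,b}<\infty$ and $\zeta=\sigma\sqrt{2\kappa}$.
>
> (a) $T_0\le T_{\kappa,b}\le T_0+2\zeta\sqrt{T_0}/\gamma$.
>
> (b) $T_{\kappa,b'}\le T_0$ for $b'=b+\zeta\sqrt{T_0}$.
>
> (c) If some policy $\bar\pi$, possibly unknown to the learner, satisfies $A(\theta)\bar\pi\le-\Gamma\mathbf 1$ with $\Gamma>0$, then
> $$T_{\kappa,b}\le\Big(\sqrt{T_0}+\frac{2\zeta}\Gamma\Big)^2+\frac{\zeta^2}{\gamma\Gamma}.$$

The price can thus be paid in samples or in budget. The proof is in Appendix C, and Section 5 shows that the constants in (a) and (b) are sharp.

## 4 Algorithm Design

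The algorithm estimates $k$ through a finite family of scores. The next lemma is proved in Appendix F.

> **Lemma 2 (Scores).** There is a constant $c_*\ge1$, depending only on $(\mathcal P,M)$, with the following properties. For $m\in M$, the infimum defining $k_a(m)$ is attained, and
> $$\|m-\theta_a\|_\infty^2/c_*\le k_a(m)\le c_*.$$
> For each integer $H\ge3$, there is a set $\mathcal L_H$ of at most $H^{c_*}$ functions $\ell(x,m)$. It does not depend on $\nu$, contains the zero function, and its members are continuous in $m$. Moreover:
>
> (a) If $\nu'\in\mathcal P$ has mean $m\in M$, then $\mathbb E_{\nu'}[e^{\ell(X,m)}]\le1$ for all $\ell\in\mathcal L_H$.
>
> (b) For i.i.d. $X_i\sim\nu_a$, put $\hat k_{a,N}(m)=\max_{\ell\in\mathcal L_H}\frac1N\sum_{i\le N}\ell(X_i,m)$. With probability at least $1-c_*H^{-3}$,
> $$\sup_{m\in M}|\hat k_{a,N}(m)-k_a(m)|\le c_*(\log H)^{3/2}/\sqrt N\qquad\text{for all }1\le N\le H.$$

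PLACE (PLan And CErtify) runs in epochs $j=1,2,\dots$, with parameters
$$H_j=2^j\lceil L+2\rceil,\qquad R_j=\frac{6c_*}{w_\circ}H_j^{2/3}(\log H_j)^{3/2},\qquad g_j=j\log2+K\log|\mathcal L_{H_j}|,$$
and thresholds $x_j=L+g_j$ and $y_j=L'+g_j$. An epoch draws a pilot sample, searches for a plan, and executes the plan if it finds one. Its budget is $\beta_j=\beta$ if no earlier epoch found a plan, and $\beta_j=0$ otherwise.

We number the rounds of each execution from $1$. Using only these rounds, define
$$Z_t(\lambda)=\sum_{a=1}^K\ \max_{\ell\in\mathcal L_{H_j}}\ \sum_{s\le t:\,a_s=a}\ell(X_s,\lambda_a).$$

**Component 1: Stopping Rule.** A plan has a length $S$ and a proposed answer $\pi$. After executing it, we stop if
$$Z_S(\lambda)\ge x_j\quad\text{for every }\lambda\in\mathcal D\text{ with }\pi\notin\Pi(\lambda).\tag{4}$$

**Component 2: Recommendation Rule.** On stopping, we recommend the answer $\pi$ of the current plan.

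**Component 3: Sampling Strategy.** Fix a sequence that is uniformly dense in the nonnegative continuous functions on $M$. Compute the estimate of Lemma 2(b) from the pilot samples of arm $a$, taking it to be zero if there are none. Let $\tilde k_a$ be the first member of the sequence within $1/H_j$ of this estimate.

A *plan* is a tuple $(\omega_1,\dots,\omega_S,\pi)$ with $S\ge0$. Writing $n_t=\sum_{s\le t}\omega_s$, we require for all $\lambda\in\mathcal D$ and $1\le t\le S$ that
$$\pi\notin\Pi(\lambda)\ \Longrightarrow\ \langle n_S,\tilde k(\lambda)\rangle\ge x_j+R_j,\tag{5}$$
$$\sum_{s\le t}v_\lambda(\omega_s)>\beta_j\ \Longrightarrow\ \langle n_{t-1},\tilde k(\lambda)\rangle\ge y_j+R_j.\tag{6}$$
The pilot may be misleading. We therefore play $\omega_t$ only if
$$Z_{t-1}(\lambda)\ge y_j\quad\text{for every }\lambda\in\mathcal D\text{ with }\sum_{s\le t}v_\lambda(\omega_s)>\beta_j.\tag{7}$$

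> **Algorithm 1: PLACE.** Given $\delta,\alpha,\beta$, for $j=1,2,\dots$:
>
> 1. **Pilot.** Play $\omega^\circ$ for $\lceil H_j^{2/3}\rceil$ rounds and compute $\tilde k$.
> 2. **Plan.** Choose a shortest plan. If no plan has length at most $H_j$, go to the next epoch.
> 3. **Execute.** For $t=1,\dots,S$, play $\omega_t$ if (7) holds. If it fails, go to the next epoch.
> 4. **Certify.** If (4) holds, stop and recommend $\pi$.

The algorithm is measurable. Only countably many planning problems can arise, and we fix a solution to each. Given a plan, each test takes the infimum of a continuous function over a fixed subset of $M^K$, and a countable dense subset suffices.

> **Theorem 3 (Guarantee at every confidence level).** PLACE is $(\delta,\alpha,\beta)$-valid for all $\delta,\alpha\in(0,1)$ and $\beta\ge0$. On an instance with $T^\star<\infty$, put $\bar T=T^\star+2$ and $Q=\bar TL+\bar T^3$. Then
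> $$\mathbb E_\nu[\tau]\le\mathsf T(L+R,\ L'+R,\ \beta)+\bar TR,\qquad R=C\,Q^{2/3}\log^5Q,$$
> where $C$ depends only on $(\mathcal P,M,K,w_\circ)$.

By Lemma 1, this gives $\mathbb E_\nu[\tau]\le T^\star L+2\bar TR$ when $v\equiv0$. For $\alpha=\delta^\kappa$ with $\kappa>0$ and $\beta=bL$, it gives
$$\mathbb E_\nu[\tau]\le T_{\kappa,b}\,L+\Big(\bar T+\frac{T_{\kappa,b}}{w_\circ\min(1,\kappa)}\Big)R .$$

> **Theorem 4 (Asymptotic optimality of PLACE).** Let Assumptions 1 and 2 hold, and let $\kappa>0$ and $b\ge0$. In the $(\kappa,b)$-regime, on every instance $\nu$,
> $$\lim\frac{\mathbb E_\nu[\tau]}{\log(1/\delta)}=T_{\kappa,b}(\nu),$$
> and no family of valid algorithms has a smaller lower limit. The same holds for $\kappa=0$ if $v\equiv0$, or if the task is linear with a known margin.

**Implications.** Consider the linear task. With unrestricted exploration, the optimal constant is $T^\star$, and neither a safe policy nor a unique optimum is needed. With a known margin, the optimal constant for exploration that is always feasible with probability $1-\delta$ is $T_{1,0}$.

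Sublinear violation is no cheaper than none. Suppose a $\delta$-correct algorithm has $\mathbb E_\nu[\mathcal V]=o(L)$. Markov's inequality and Theorem 1, with $\beta=\sqrt{L(1+\mathbb E_\nu[\mathcal V])}$, show that its constant is at least $T_{0,0}$. Given a known margin, PLACE with $\beta=0$ and $\alpha=e^{-\sqrt L}$ attains $T_{0,0}$, and with probability $1-e^{-\sqrt L}$ it never violates a constraint.

> **Theorem 5 (The exponent $2/3$ is optimal).** There is a Gaussian end-of-time linear task with $K=d=2$ for which the following holds. For all small enough $\delta$, every $\delta$-correct algorithm has an instance with $T^\star\le2$ and
> $$\mathbb E_\nu[\tau]\ge T^\star L+L^{2/3}/40 .$$

The proofs of this section are in Appendices D and E.

## 5 Gaussian Case Studies

We now solve the control problem in a small model with identity covariance and $d=1$.

**Setup 1.** Arm 1 has known mean reward $0$ and known mean cost $-\gamma$. Arm 2 has known mean reward $1$ and unknown mean cost $c\in[-B,B]$, whose true value is $0$. Let $r\in(0,1)$ and $z=\gamma r/(1-r)$. Assume $z<B$ and $\kappa z^2\le B^2$.

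**Setup 2.** Take Setup 1 with $B=\kappa=1$ and $b=0$. Add an arm 3 with known mean reward $-1/\gamma$ and unknown mean cost in $[-1,1]$, whose true value is $-1$.

> **Proposition 1.** In both setups, $T^\star=T_{0,b}=2/z^2$, and the only optimal static allocation is the point mass on arm 2.
>
> (a) In Setup 1,
> $$T_{\kappa,0}=T^\star+\frac1\gamma\Big(2\sqrt{2\kappa T^\star}-\frac{2\kappa}B\Big).$$
> Moreover, $T_{\kappa,b}=T^\star$ if and only if $b\ge\sqrt{2\kappa T^\star}$.
>
> (b) In Setup 2, let $T'$ be the infimal length of admissible schedules that avoid arm 3. If $z$ is fixed and $\gamma\to0$, then $\liminf T'/T_{1,0}\ge2/z-1$.

**Observation 1: Sharpness.** Here $\sigma=1$. As $B\to\infty$, part (a) attains the bound of Theorem 2(a). It also shows that the extra budget in Theorem 2(b) cannot be reduced.

**Observation 2: Tracking can lose an unbounded factor.** In Setup 2, arm 3 is of no use for identifying an answer. Yet certifying it as safe makes all later exploration faster. Any schedule that only mixes the optimal static allocation with the known safe arm ignores this, and loses an arbitrarily large factor as $z\to0$.

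## 6 Discussion & Future Work

We have determined the leading constant of pure exploration under unknown constraints for every violation budget, together with the worst-case exponent of the remainder. Three questions remain. The first is to compute near-optimal plans efficiently, which would require structure on $\mathcal D$ and $\Pi$. The second is the remainder on a fixed instance, which may be smaller because the hard instances of Theorem 5 depend on $\delta$. The third is to treat positive budgets when no baseline is known.

## Appendix A: Extended Related Work

**Many correct answers.** Degenne and Koolen (2019) characterise problems with finitely many answers, and Poiani et al. (2025b) give finite-confidence bounds for their algorithm. Poiani et al. (2025a) obtain (1) for infinite answer sets, assuming one-parameter exponential families and a uniform regularity condition on the alternative sets. With $v\equiv0$, Theorem 4 removes both restrictions.

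**Constrained and safe identification.** Lardy et al. (2025) identify the best single arm under one unknown constraint, including in non-parametric models. Wang et al. (2022) and Shang et al. (2023) require safe pulls, in models where the learner chooses the intensity of a pull. The former give nearly matching bounds for linear responses, and the latter give an upper bound.

**Origins of the tools.** The change of measure in Appendix B follows Degenne and Koolen (2019) and Garivier and Kaufmann (2021). Designing an experiment from a pilot goes back to Kiefer and Sacks (1963), and Tuynman and Degenne (2025) use a phased version for bandits. Growing a certified safe set and mixing with a safe action are standard in safe learning (Sui et al., 2015; Amani et al., 2019; Pacchiano et al., 2021). The dual formula in Appendix F is a multivariate form of that of Honda and Takemura (2010); see also Lardy et al. (2025). Its scores are bets in the sense of Waudby-Smith and Ramdas (2024).

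## Appendix B: Reduction to Finitely Many Alternatives: Proof of Theorem 1

Fix $0<S<T_{\kappa,b}$. We first find a finite set of alternatives that defeats every schedule of length $S$. We then apply it to the random schedule of the algorithm.

**Step 1: Compactness.** Schedules of length $S$ are the paths with $n(0)=0$ and $n(s)-n(u)\in(s-u)\Delta_K$ for all $u<s$. By the Arzelà–Ascoli theorem, they form a compact set in the uniform topology.

For fixed $\lambda$ and $s>0$, split $[0,s]$ into $2^q$ intervals of length $h=s2^{-q}$, and consider
$$\sum_{i=1}^{2^q}h\,v_\lambda\Big(\frac{n(ih)-n((i-1)h)}h\Big).$$
This sum is continuous in $n$. It is at most $V_\lambda(n,s)$ by Jensen's inequality, and it tends to $V_\lambda(n,s)$ as $q\to\infty$ by bounded convergence. Thus $V_\lambda(\cdot,s)$ is a supremum of continuous functions, and so is lower semicontinuous.

For $\lambda\in\mathcal D$ and $\eta\in(0,1)$, let $\mathcal C_{\lambda,\eta}$ be the set of pairs $(n,\pi)$ such that:

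1. $\langle n(S),k(\lambda)\rangle\ge1-\eta$ or $\pi\in\Pi(\lambda)$;
2. for every $s\le S$, $\langle n(s),k(\lambda)\rangle\ge\kappa-\eta$ or $V_\lambda(n,s)\le b+\eta$;
3. $V_\theta(n,S)\le b+\eta$.

These are closed subsets of a compact space, and they shrink as $\eta$ decreases. A pair lying in all of them would be $(1,\kappa,b)$-admissible, which contradicts $S<T_{\kappa,b}$. Hence there are a finite $\Lambda\subseteq\mathcal D$ and an $\eta>0$ with
$$\bigcap_{\lambda\in\Lambda}\mathcal C_{\lambda,\eta}=\emptyset.\tag{8}$$
Neither depends on $\delta$ or on the algorithm.

**Step 2: Likelihood ratios.** For $\lambda\in\Lambda$, Lemma 2 gives an instance $\nu^\lambda$ with mean $\lambda$ and $\mathrm{KL}(\nu_a,\nu_a^\lambda)=k_a(\lambda_a)<\infty$. Continue the algorithm after $\tau$ by playing $\omega^\circ$, which adds no violation under any $\lambda$. Let
$$W_t^\lambda=\sum_{s\le t}\log\frac{d\nu_{a_s}}{d\nu^\lambda_{a_s}}(X_s).$$
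If an event $E$ is determined by the seed and the first $t$ rounds, then
$$\mathbb P_\nu(E,\ W_t^\lambda\le u)\le e^u\,\mathbb P_{\nu^\lambda}(E).\tag{9}$$

Define a random schedule of length $S$ by $\dot n(s)=\omega_{\lceil sL\rceil}$. Let $N_a(t)$ count the pulls of arm $a$. The process $N_a(t)-Ln_a(t/L)$ is a martingale with bounded increments. By Doob's inequality, its maximum modulus over $t\le SL$ is $o(L)$ in probability.

Represent the observations of each arm as an i.i.d. sequence. By the strong law of large numbers, the first $N$ log-likelihood ratios of arm $a$ sum to $Nk_a(\lambda_a)+o(L)$, uniformly in $N\le SL$. Therefore the event
$$G=\big\{W_t^\lambda\le L\langle n(t/L),k(\lambda)\rangle+\eta L/2\ \text{ for all }\lambda\in\Lambda,\ t\le SL\big\}$$
has $\mathbb P_\nu(G)\to1$.

**Step 3: Early stopping is unlikely.** Take $\delta$ small enough that $\beta\le(b+\eta)L$, and work on $G\cap\{\tau\le SL\}$. By (8), the pair $(n,\hat\pi)$ fails one of the three conditions for some $\lambda\in\Lambda$.

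*Condition 1 fails.* Then $\hat\pi\notin\Pi(\lambda)$ and $W_\tau^\lambda\le(1-\eta/2)L$. Summing (9) over the values of $\tau$ bounds the probability by $e^{(1-\eta/2)L}\delta\to0$.

*Condition 2 fails at some $s$.* This requires $\kappa>0$. Let $t^\lambda$ be the first $t\le\tau$ with $\sum_{u\le t}v_\lambda(\omega_u)>\beta$, or $\infty$ if there is none. Here $t^\lambda\le\lceil sL\rceil$, so $W^\lambda_{t^\lambda-1}\le(\kappa-\eta/2)L$. The event $\{t^\lambda=t\}$ is determined by the seed and the first $t-1$ rounds, and validity gives $\mathbb P_{\nu^\lambda}(t^\lambda<\infty)\le\alpha$. Summing (9) bounds the probability by $e^{(\kappa-\eta/2)L}\alpha\to0$.

*Condition 3 fails.* Then $\mathcal V>\beta$, which has vanishing probability under $\nu$.

A union bound over $\Lambda$ completes the proof. For $\kappa=0$, the violation guarantee was used only under $\nu$. ∎

## Appendix C: Properties of the Characteristic Time

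### C.1 Proof of Lemma 1

Monotonicity is immediate. Homogeneity follows by replacing $n(s)$ with $un(s/u)$ for $u>0$.

Condition (C1) gives $n(S)/x\in\mathcal N$, so $\mathsf T\ge xT^\star$. Conversely, let $n\in\mathcal N$. Playing $\omega^\circ$ for time $x\|n\|_1/w_\circ$ causes no violation and dominates $xn$ coordinatewise. Hence $\mathsf T\le xT^\star/w_\circ$.

Next, take an admissible schedule of length $S$ and precede it by $\omega^\circ$ for time $h=\eta S/w_\circ$. The violations are unchanged. Since $n_a(s)\le S$, we have $h\omega^\circ+n(s)\ge(1+\eta)n(s)$. The new schedule is therefore $((1+\eta)x,(1+\eta)y,\beta)$-admissible.

For the last claim, mix an optimal policy with a strictly feasible one to obtain a strictly feasible, $r/2$-optimal policy $\pi$. The value of the linear program is upper semicontinuous in $\lambda$, by compactness of $\Delta_K$. So $\pi\in\Pi(\lambda)$ for all $\lambda$ in a neighbourhood of $\theta$. Outside this neighbourhood, $\sum_ak_a(\lambda_a)$ is bounded away from zero by Lemma 2. The uniform allocation in (1) then gives $T^\star<\infty$. ∎

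### C.2 Proof of Theorem 2

We may assume $\kappa>0$ and $T_0>0$. Extend $v_\lambda$ to $\mathbb R_+^K$ by the same formula. It is positively homogeneous, so violations do not depend on how a path is parametrised. It thus suffices to construct absolutely continuous nondecreasing paths. The length of such a path is the $\ell_1$ norm of its endpoint.

The set $\mathcal N$ is closed, because $\mathcal X$ is compact and each $\Pi(\lambda)$ is closed. Hence (2) is attained by some $w\in\Delta_K$ with $T_0w\in\mathcal N$ and $T_0v_\theta(w)\le b$. Every path below ends at a point dominating $T_0w$, so only (C2) needs checking.

Call $\lambda$ *alive* at $n$ if $\langle n,k(\lambda)\rangle<\kappa$. It is then also alive at all earlier points of the path. Suppose $\lambda$ is alive at a point $n\ge uw'$, where $w'\in\Delta_K$ and $u>0$. By Cauchy–Schwarz and (3), for every $i$,
$$\big(A_i(\lambda)-A_i(\theta)\big)w'\le\sqrt{2\sigma^2\langle w',k(\lambda)\rangle}\le\zeta/\sqrt u.\tag{10}$$

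**Part (a).** The lower bound is monotonicity. For the upper bound, follow the velocity
$$w+\frac{\zeta}{\gamma\sqrt u}\,\pi^\circ,\qquad 0<u\le T_0 .$$
By (10), the violation rate under any alive $\lambda$ is at most $v_\theta(w)$. Its total violation while alive is therefore at most $b$. The length is $T_0+2\zeta\sqrt{T_0}/\gamma$.

**Part (b).** Follow $n(s)=sw$ for $s\le T_0$. If $\lambda$ is alive at time $s$, then (10) gives $V_\lambda(n,s)\le sv_\theta(w)+\zeta\sqrt s\le b'$.

**Part (c).** First follow the velocity
$$\bar\pi+\frac1\gamma\Big[\frac\zeta{\sqrt u}-\Gamma\Big]_+\pi^\circ,\qquad 0<u\le4\zeta^2/\Gamma^2 .$$
By (10), no alive $\lambda$ incurs any violation. This stage has length $4\zeta^2/\Gamma^2+\zeta^2/(\gamma\Gamma)$. At its end, every alive $\lambda$ satisfies $A(\lambda)\bar\pi\le-(\Gamma/2)\mathbf 1$.

Now append the path of part (a), with $(\bar\pi,\Gamma/2)$ in place of $(\pi^\circ,\gamma)$. It has length $T_0+4\zeta\sqrt{T_0}/\Gamma$. Adding the two lengths proves the claim. ∎

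### C.3 Proof of Proposition 1

**Step 1: The set $\mathcal N$.** We treat both setups together, with $\pi_3=0$ in Setup 1. The policy $(r,1-r,0)$ is correct whenever $c\le z$. So $n_2\ge2/z^2$ implies $n\in\mathcal N$.

Conversely, an answer satisfying (C1) is correct at $\theta$, where the optimal reward is $1$. Hence $\pi_2-\pi_3/\gamma\ge1-r$. Change only the cost of arm 2, to some $c>z$. The cost of $\pi$ becomes
$$c\pi_2-\gamma\pi_1-\pi_3\ \ge\ c\pi_2-\gamma(1-\pi_2)-\gamma(\pi_2-1+r)\ \ge\ c(1-r)-\gamma r\ >\ 0 .$$
Thus $n_2c^2/2\ge1$. Letting $c\downarrow z$ gives $\mathcal N=\{n:n_2\ge2/z^2\}$. Arm 2 is feasible under $\theta$, which proves the first claim.

**Step 2: Zero budget.** Apply (C2) to the rational costs $c\in(0,B)$. For a schedule that avoids arm 3, it gives
$$\gamma\dot n_1\ge\min\big(B,\sqrt{2\kappa/n_2}\big)\,\dot n_2\qquad\text{almost everywhere on }\{n_2>0\}.$$
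The path with equality is admissible. The least length is therefore
$$T^\star+\frac1\gamma\int_0^{T^\star}\min\big(B,\sqrt{2\kappa/u}\big)\,du=T^\star+\frac1\gamma\Big(2\sqrt{2\kappa T^\star}-\frac{2\kappa}B\Big),$$
where we used $T^\star\ge2\kappa/B^2$.

**Step 3: Positive budget.** Theorem 2(b) gives $T_{\kappa,b}=T^\star$ when $b\ge\sqrt{2\kappa T^\star}$. Conversely, every $0<c<\sqrt{2\kappa/T^\star}$ is still alive when $n_2$ first reaches $T^\star$. At that time (C2) forces $cT^\star-\gamma n_1\le b$. Hence $T_{\kappa,b}\ge T^\star+(\sqrt{2\kappa T^\star}-b)/\gamma$.

**Step 4: The third arm.** Step 2 gives $T'=T^\star+(4/z-2)/\gamma$. Theorem 2(c), with $\bar\pi$ the point mass on arm 3 and $\Gamma=1$, gives $T_{1,0}\le(\sqrt{T^\star}+2\sqrt2)^2+2/\gamma$. Now let $\gamma\to0$ with $r=z/(z+\gamma)$. ∎

## Appendix D: Sample Complexity Upper Bounds

### D.1 Proof of Theorem 3

Constants $C_1,C_2,\dots$ depend only on $(\mathcal P,M,K,w_\circ)$.

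**Step 1: Validity.** Condition on the history before the execution in epoch $j$. For each $(\ell_a)_a\in\mathcal L_{H_j}^K$, Lemma 2(a) shows that $\exp\sum_{s\le t}\ell_{a_s}(X_s,\theta_{a_s})$ is a nonnegative supermartingale starting at $1$. Ville's inequality and a union bound give
$$\mathbb P_\nu\big(\exists t:\ Z_t(\theta)\ge u\big)\le|\mathcal L_{H_j}|^Ke^{-u}.$$
By (4), a wrong answer in epoch $j$ requires $Z_S(\theta)\ge x_j$. This has probability at most $2^{-j}\delta$. By (7), exceeding $\beta_j$ requires $Z_t(\theta)\ge y_j$ for some $t$. This has probability at most $2^{-j}\alpha$.

Pilots cause no violation, and the budgets of the executed plans sum to at most $\beta$. Summing over $j$ proves validity.

**Step 2: Good epochs.** Write $H=H_j$. For the analysis, generate all the draws of a plan even if its execution is interrupted. Call the epoch *good* if:

- each arm receives at least $w_\circ H^{2/3}/2$ pilot pulls;
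- the bound of Lemma 2(b) holds for the pilot sequence and the execution sequence of every arm;
- if a plan is found, its counts satisfy $|N_a(t)-n_{t,a}|\le\sqrt{2H\log H}$ for all $a$ and $t\le S$.

By Hoeffding's inequality and Lemma 2, the epoch is bad with probability at most $C_1H^{-3}$, conditionally on the earlier epochs.

In a good epoch, for all $\lambda\in\mathcal D$ and all $n\in\mathbb R_+^K$ with $\|n\|_1\le H$,
$$|\langle n,\tilde k(\lambda)-k(\lambda)\rangle|\le c_*\sqrt{2/w_\circ}\,H^{2/3}(\log H)^{3/2}+1\le R_j/2.\tag{11}$$
Since $K\le1/w_\circ$, we also have, for all $t\le S$,
$$|Z_t(\lambda)-\langle n_t,k(\lambda)\rangle|\le Kc_*\sqrt H(\log H)^{3/2}+Kc_*\sqrt{2H\log H}\le R_j/2.$$
Together these give $Z_t(\lambda)\ge\langle n_t,\tilde k(\lambda)\rangle-R_j$. So (6) implies (7), and (5) implies (4). *A good epoch that finds a plan stops.*

**Step 3: Plans are short.** Let $\mathsf T_j=\mathsf T(x_j+2R_j,\,y_j+2R_j,\,\beta_j)$. Suppose the epoch is good and $\mathsf T_j+2\le H$. Take an admissible pair $(n,\pi)$ of length at most $\mathsf T_j+1$. Extend it by $\omega^\circ$ to an integer length $S\le\mathsf T_j+2$, which preserves admissibility. Set $\omega_t=n(t)-n(t-1)$.

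Condition (5) follows from (C1) and (11). For (6), suppose $\sum_{s\le t}v_\lambda(\omega_s)>\beta_j$. Jensen's inequality gives $V_\lambda(n,t)>\beta_j$, so $\langle n(t),k(\lambda)\rangle\ge y_j+2R_j$ by (C2). Passing from $n(t)$ to $n(t-1)$ loses at most $c_*\le R_j/2$. Passing from $k$ to $\tilde k$ loses at most $R_j/2$. This proves (6).

Thus a plan of length at most $\mathsf T_j+2$ is found. If instead $\mathsf T_j+2>H$, any plan found has length at most $H<\mathsf T_j+2$. *In a good epoch, the executed plan has length at most $\mathsf T_j+2$.*

**Step 4: Plans eventually exist.** We have $g_j\le C_2\log H_j$. By Lemma 1,
$$\mathsf T_j+2\le C_3\bar T\big(L+H_j^{2/3}(\log H_j)^{3/2}\big).$$
This is at most $H_j$ once $H_j\ge2C_3\bar TL$ and $H_j/(\log H_j)^{9/2}\ge(2C_3\bar T)^3$. For a large enough $C_4$, both conditions hold whenever $H_j\ge\bar H:=C_4Q(\log Q)^{9/2}$.

Let $J$ be the first index with $H_J\ge\bar H$. Since $H_1\le Q$, we have $H_J\le2\bar H$. By Steps 2 and 3, every good epoch $j\ge J$ stops. Moreover, if $C$ is large enough, then $g_j+2R_j\le R$ for all $j\le J$, and the first $J$ pilots together take at most $R-2$ rounds.

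**Step 5: Taking expectations.** Epoch $j$ lasts at most $2H_j$ rounds. We bound three contributions.

- Suppose every epoch that is run among the first $J$ is good. The first plan found then has budget $\beta$ and leads to stopping. Hence $\tau\le\mathsf T(L+R,L'+R,\beta)+R$.
- The opposite event has probability at most $2C_1H_1^{-3}$, and the first $J$ epochs last at most $4H_J$ rounds. Since $Q/H_1\le\bar T^3\le\bar TQ^{2/3}$, they contribute at most $C_5\bar TQ^{2/3}\log^5Q$.
- For $j\ge J$, epoch $j+1$ runs only if epoch $j$ is bad. These epochs contribute at most $\sum_{j\ge J}2H_{j+1}C_1H_j^{-3}\le C_6$.

Since $\bar T\ge2$, the sum is at most $\mathsf T(L+R,L'+R,\beta)+\bar TR$ for large enough $C$. ∎

### D.2 Proof of Theorem 4

The lower bound is Theorem 1. If $T^\star=\infty$, then $T_{\kappa,b}=\infty$ and nothing remains to prove. Otherwise $R=o(L)$.

Let $\kappa'=\kappa$ if $\kappa>0$, and let $\kappa'>0$ be arbitrary if $\kappa=0$. Fix $\eta\in(0,1)$. For small $\delta$,
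$$L+R\le(1+\eta)L,\qquad L'+R\le(1+\eta)\kappa'L,\qquad\beta\ge bL/(1+\eta).$$
Lemma 1 then gives
$$\mathsf T(L+R,L'+R,\beta)\le\frac L{1+\eta}\,\mathsf T\big((1+\eta)^2,(1+\eta)^2\kappa',b\big)\le\Big(1+\frac{3\eta}{w_\circ}\Big)T_{\kappa',b}\,L .$$
By Theorem 3, letting $\eta\to0$, we obtain $\limsup\mathbb E_\nu[\tau]/L\le T_{\kappa',b}$. This settles $\kappa>0$.

For $\kappa=0$, let $\kappa'\downarrow0$. Then $T_{\kappa',b}\to T_{0,b}$. This is trivial if $v\equiv0$, and follows from Theorem 2(a) in the linear task. ∎

## Appendix E: Optimality of the Exponent: Proof of Theorem 5

**Step 1: The instances.** Take identity covariance, zero mean rewards, and $A=\mathrm{diag}(c_1,c_2)$, where $c\in[-2,2]^2$ and $\min_ac_a\le-1$. A policy is correct exactly when $c_a\le0$ for every arm $a$ in its support. For $c\in[-2,-1]^2$, (1) gives $T^\star=2/\max_ac_a^2$.

Let $\epsilon=L^{-1/3}$, and consider the instances $c=(-1-\epsilon,-1)$ and $c=(-1,-1-\epsilon)$. Both have $T^\star=2/(1+\epsilon)^2$. Suppose that $\mathbb E[\tau]<T^\star L+L^{2/3}/40$ on both. All error terms below are uniform over algorithms.

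**Step 2: A recommended arm has many pulls.** Fix either instance and an arm $a$. Compare with the alternative in which $c_a$ is replaced by $1/L$. As a function of the number $N$ of pulls of $a$, the log-likelihood ratio is a Gaussian random walk with drift $D=(|c_a|+1/L)^2/2$ and step variance $2D$.

With probability $1-o(1/L)$, this walk stays below $ND+L^{0.55}$ for all $N\le2L$. By (9) and $\delta$-correctness,
$$\mathbb P\big(\hat\pi_a>0,\ W_\tau\le L-L^{0.55}\big)\le e^{-L^{0.55}} .$$
Hence, on an event $G$ of probability $1-o(1/L)$, both arms satisfy
$$\hat\pi_a>0\ \Longrightarrow\ N_a(\tau)\ge\min\Big(2L,\frac{L-2L^{0.55}}D\Big)\ge\frac{2L}{c_a^2}-L^{0.6}.$$

**Step 3: Pulls of the worse arm are wasted.** Let $h=\lfloor L^{2/3}/4\rfloor$, so that $2L\ge T^\star L+h$ for large $L$. On the first instance, consider separately the cases $\hat\pi_1>0$ and $\hat\pi_2>0$. In both, Step 2 gives
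$$\tau\ge T^\star L-L^{0.6}+h\,\mathbf 1\{N_2(\tau)\ge h\}\qquad\text{on }G .$$
Taking expectations yields $\mathbb P(N_2(\tau)\ge h)\le0.1+o(1)$.

Let $F$ be the event that arm 1 reaches $h$ pulls by time $\tau$, and does so before arm 2. Since $\tau\ge2h$ on $G$, we get $\mathbb P(F)\ge0.9-o(1)$ on the first instance. By symmetry, $\mathbb P(F)\le0.1+o(1)$ on the second.

**Step 4: Contradiction.** The event $F$ depends only on the learner's randomisation and the first $h$ observations of each arm. The divergence between the two laws of these variables is $h\epsilon^2\le1/4$. By Pinsker's inequality, the two probabilities of $F$ differ by at most $\sqrt{1/8}<0.36$. This contradicts Step 3. ∎

## Appendix F: Technical Results: Proof of Lemma 2

We use the standard consequence of Jensen's inequality
$$\mathrm{KL}(\nu_a,\nu')\ge\mathbb E_{\nu_a}[f]-\log\mathbb E_{\nu'}[e^f].\tag{12}$$
Implied constants depend only on $(\mathcal P,M)$. In each case we construct $O(H^p)$ scores satisfying (a), and check two facts:

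- **(i)** $k_a(m)-O(1/H)\le\max_\ell\mathbb E_{\nu_a}[\ell(X,m)]\le k_a(m)$ for all $m\in M$.
- **(ii)** With probability $1-O(H^{-3})$, the average of $\ell(X_i,m)$ over $i\le N$ is within $O((\log H)^{3/2}/\sqrt N)$ of its mean, for all $\ell$, $m\in M$ and $N\le H$.

Together, (i) and (ii) imply (b).

### F.1 Exponential Families

Write the densities as $\exp(\xi^\top x-\psi(\xi))$. For a minimal family with an open natural parameter set, $\psi$ is smooth and $\nabla\psi$ is a homeomorphism onto the open set of means (Brown, 1986, Chapters 2–3). Let $\xi(m)$ be its inverse.

The set $\xi(M)$ is compact. The infimum defining $k_a(m)$ is over a single law, and it is uniformly bounded by continuity. The Hessian of $\psi$ is bounded near $\xi(M)$. Hence there are $u_0,c_0>0$ such that, under the law with mean $m\in M$, each coordinate satisfies
$$\log\mathbb E\big[e^{u(X^{(i)}-m^{(i)})}\big]\le c_0u^2\qquad\text{for }|u|\le u_0.\tag{13}$$
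Enlarge $c_0$ so that $\mathrm{diam}(M)\le2c_0u_0$. Apply (12) with $f(x)=u(x^{(i)}-m^{(i)})$ and $u=(\theta_a^{(i)}-m^{(i)})/(2c_0)$. This gives $k_a(m)\ge\|m-\theta_a\|_\infty^2/(4c_0)$.

Let $\mathcal L_H$ consist of the zero function and the log-likelihood ratios
$$\ell_q(x,m)=(\xi(q)-\xi(m))^\top x-\psi(\xi(q))+\psi(\xi(m)),$$
where $q$ ranges over a $1/H$-net of $M$ contained in $M$. Property (a) holds with equality.

We have $\mathbb E_{\nu_a}[\ell_q(X,m)]=k_a(m)-k_a(q)$. Also,
$$0\le k_a(q)\le(\xi(q)-\xi(\theta_a))^\top(q-\theta_a),$$
since the right side is the sum of the divergences in the two directions. Taking $q$ nearest to $\theta_a$ proves (i).

The deviation of an empirical score is $(\xi(q)-\xi(m))^\top(\bar X_N-\theta_a)$. Chernoff's bound with $u=\pm u_0/\sqrt N$ in (13) gives
$$\mathbb P\Big(|\bar X_N^{(i)}-\theta_a^{(i)}|>\frac{4\log H}{u_0\sqrt N}\Big)\le2e^{c_0u_0^2}H^{-4}.$$
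A union bound over $i\le p$ and $N\le H$ proves (ii).

### F.2 Bounded Distributions

Choose $\rho>0$ with $M\subseteq[-1+\rho,1-\rho]^p$. Hoeffding's lemma and (12) give $k_a(m)\ge\|m-\theta_a\|_\infty^2/2$.

**Step 1: Duality.** Fix $m\in M$. Let $\Phi$ be the set of affine functions that are nonnegative on $[-1,1]^p$ and equal $1$ at $m$. These are exactly the functions
$$\phi_u(x)=\frac{1+u^\top x}{1+u^\top m},\qquad\|u\|_1\le1 .$$
The set $\Phi$ is compact and convex, and its members are bounded by $2/\rho$ on the cube. We claim that
$$k_a(m)=\max_{\phi\in\Phi}\mathbb E_{\nu_a}[\log\phi(X)].\tag{14}$$
The inequality "$\ge$" is (12) with $f=\log\phi$.

For the converse, the objective is upper semicontinuous by Fatou's lemma, so it has a maximiser $\phi^*$. Its value is nonnegative because $1\in\Phi$. Thus $\phi^*>0$ holds $\nu_a$-almost surely. For $\phi\in\Phi$ and $\epsilon\in(0,1/2]$, optimality gives
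$$\mathbb E_{\nu_a}\Big[\frac1\epsilon\log\big(1+\epsilon(\phi/\phi^*-1)\big)\Big]\le0 .$$
The integrand is at least $-2\log2$ and increases to $\phi/\phi^*-1$ as $\epsilon\downarrow0$. By monotone convergence, $\mathbb E_{\nu_a}[\phi/\phi^*]\le1$.

Let $d\tilde\nu=d\nu_a/\phi^*$. Taking $\phi=1$ shows that its mass $q$ is at most $1$. Taking $\phi=(1\pm x^{(i)})/(1\pm m^{(i)})$ shows that $\|m-\int x\,d\tilde\nu\|_\infty\le1-q$. So $m-\int x\,d\tilde\nu=(1-q)x_0$ for some $x_0\in[-1,1]^p$.

Add to $\tilde\nu$ an atom of mass $1-q$ at $x_0$. The resulting law $\nu'$ has mean $m$ and satisfies $d\nu_a/d\nu'\le\phi^*$. Therefore $\mathrm{KL}(\nu_a,\nu')\le\mathbb E_{\nu_a}[\log\phi^*]$. This proves (14), the attainment of the infimum, and the bound $k_a(m)\le\log(2/\rho)$.

**Step 2: Discretisation.** Let $U_H$ be a $1/H$-net, in $\ell_1$, of the ball $\{\|u\|_1\le1-1/H\}$. Choose it inside the ball and containing $0$. The scores are
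$$\ell_u(x,m)=\log(1+u^\top x)-\log(1+u^\top m),\qquad u\in U_H .$$
Property (a) holds with equality.

Given $\|u\|_1\le1$, take $u'\in U_H$ within $1/H$ of $(1-1/H)u$. Then
$$1+u'^\top x\ge\Big(1-\frac1H\Big)(1+u^\top x),\qquad 1+u'^\top m\le\Big(1+\frac2{\rho H}\Big)(1+u^\top m).$$
Together with (14), this proves (i).

Finally, the deviation of an empirical score does not depend on $m$, and $\log(1+u^\top X)\in[-\log H,\log2]$ for $u\in U_H$. Hoeffding's inequality and a union bound over $u\in U_H$ and $N\le H$ prove (ii). ∎
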